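# Counting Heads in Join-Chain Networks: A Polyhedral View of the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Chen showed that a join-chain network expresses a tree-structured predicate with one head per leaf, and they interpreted an attention head as the union bound of a join. We ask how many heads are necessary, and whether the answer changes when joins are replaced by their union bounds. To every predicate in $\mathcal{FOET}$ we attach canonical 0/1 matrices. Their Boolean rank governs the number of joins. The least rank of nonnegative matrices with the same zeros governs the number of union bounds. These formulas are exact for single trees and for stratified predicates. In general they hold within a factor equal to the height, and this factor is needed up to a constant. For one tree the two kinds of heads are equally efficient. For a disjunction of trees, union bounds can be exponentially more efficient, and three of them can do work that requires arbitrarily many joins. Deciding whether five heads suffice is hard for the existential theory of the reals, and an optimal network may need irrational weights.

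## I. Introduction

A logical reading of attention should explain how large a network must be. Zhang, Chen and Chen [1] single out the join $\exists y\,W(x,y)\wedge P(y)$. They show that a disjunction of tree-shaped formulas, of height $L$ and with $H$ leaves in total, is expressed by $L$ layers of $H$ heads. They then identify the attention product $\mathbf{AV}$ with the union bound $\sum_y W(x,y)P(y)$ of the join. This suggests that a head is an imprecise substitute for one join. However, a sum contains more information than a disjunction, and the feed-forward network (FFN) that follows can use it.

Earlier results do not determine the cost of a given predicate. The constructions of [1] and of Barceló et al. [2] give upper bounds in terms of the syntax of a formula. Sanford et al. [3] prove lower bounds that grow with the input length. Rajaraman et al. [4] obtain an exact head hierarchy for one attention layer without an FFN. Work on sum aggregation asks what dimension is needed to represent all set functions, or to separate all multisets [5], [6], [7].

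We determine the cost predicate by predicate, with lower bounds valid at every depth. Our contexts follow the Myhill–Nerode approach to forests [8]. The contrast between sums and disjunctions is familiar from sparse recovery: nonnegative compressed sensing is described by neighborly polytopes [9], and group testing by superimposed codes [10]. The two ranks we meet occur in the study of slack matrices [11], [12]. Our contribution is to show that they measure the heads needed for arbitrary nested predicates. Known results on matrices and polytopes then give the separations and the hardness theorem.

## II. Union-Bound Network

We start with an example. Write $\Diamond_W\psi$ for the join $\exists y\,W(x,y)\wedge\psi(y)$, and consider

$$\theta_n=\bigvee_{1\le i<j\le n}\Diamond_WP_i\wedge\Diamond_WP_j. \tag{1}$$

This says that at least two different labels occur among the successors of $x$. Its width in the sense of [1] is $n(n-1)$. Sharing repeated joins reduces the count to $n$. With sums, the variance test used in streaming algorithms [13] does much better.

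- **Step 1.** Each token $y$ forms the values $v_k(y)=\sum_{i:P_i(y)}i^k$ for $k=0,1,2$.
- **Step 2.** Three heads compute $z_k(x)=\sum_yW(x,y)v_k(y)$.
- **Step 3.** The FFN accepts if $z_2-2jz_1+j^2z_0\ge1$ for every $j\in[n]$.

The expression in Step 3 is the sum of $(i-j)^2$ over all occurrences of labels $i$ on successors. It vanishes exactly when no label other than $j$ occurs. So three heads suffice for every $n$.

We now fix the model. Let $\mathcal I_1$ and $\mathcal I_2$ be finite sets of unary and binary symbols. An input is a finite set of tokens with an arbitrary interpretation of these symbols. The initial feature vector $s_0(x)$ lists the unary predicates true at $x$. A *head* in layer $\ell$ consists of a symbol $W\in\mathcal I_2$ and a scalar value function $v$. It returns

$$z(x)=\sum_yW(x,y)\,v(s_{\ell-1}(y)). \tag{2}$$

An FFN computes $s_\ell(x)$ from the head outputs and, through the skip connection, from $s_{\ell-1}(x)$. A head with $d$ value coordinates counts as $d$ heads.

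The network *expresses* $\varphi$ if, on every input, a designated final coordinate is at least $2/3$ where $\varphi$ holds and at most $1/3$ elsewhere.

**Definition II.1.** We distinguish three kinds of network.

- In a *join network*, values lie in $\{0,1\}$, the sum in (2) is replaced by a disjunction, and the FFNs are arbitrary functions.
- In a *rational union-bound network*, values are rational and the FFNs are arbitrary functions.
- In a *real union-bound network*, the value functions and FFNs are uniformly continuous. ReLU networks with real weights are an example.

We write $h_{\mathbb B}(\varphi)$, $h_{\mathbb Q}(\varphi)$ and $h_{\mathbb R}(\varphi)$ for the least total number of heads, over all layers, in a network of the respective kind expressing $\varphi$. Depth and feature dimension are unrestricted.

Some restriction is needed in the real case. A sum of rationally independent values encodes an entire multiset, and an arbitrary FFN could decode it [6], [7].

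## III. Head Complexity

A *tree predicate* is a conjunction of unary symbols and of joins $\Diamond_W\psi$, where each $\psi$ is a tree predicate. As in [1], $\mathcal{FOET}$ consists of finite disjunctions of tree predicates. Fix $\varphi\in\mathcal{FOET}$ of height $L\ge1$.

A *tree* is a finite rooted input tree whose edges point away from the root and each carry one binary symbol. Predicates are evaluated at its root. Two trees have the same *type* if they satisfy the same tree predicates of height less than $L$. The set $\mathcal U$ of types is finite.

A *$W$-context* $K$ is a tree with one marked node. For a finite multiset $X$ of trees, $K[X]$ is obtained by attaching the members of $X$ to the marked node by $W$-edges. The truth of $\varphi$ in $K[X]$ depends only on the set of types in $X$, and is monotone in that set.

**Definition III.1.** A set $C\subseteq\mathcal U$ is a *$W$-clause* of $\varphi$ if some $W$-context $K$ satisfies, for all $X$,

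$$K[X]\models\varphi\iff X\text{ contains a tree whose type is in }C. \tag{3}$$

When the right side holds, we say that $X$ *hits* $C$. The *clause matrix* $M_W$ has a row for each $W$-clause and a column for each type, with $M_W(C,u)=1$ if $u\in C$ and $0$ otherwise.

**Definition III.2.** For a 0/1 matrix $M$, let $r_{\mathbb B}(M)$ be its Boolean rank, the least number of all-one submatrices covering its ones. For $\mathbb F\in\{\mathbb Q,\mathbb R\}$, let $r_{\mathbb F}(M)$ be the least ordinary rank of an entrywise nonnegative matrix over $\mathbb F$ with exactly the same zeros as $M$. In all three cases put

$$r_{\mathbb F}(\varphi)=\sum_{W\in\mathcal I_2}r_{\mathbb F}(M_W).$$

Adding up the submatrices in a cover shows that $r_{\mathbb R}\le r_{\mathbb Q}\le r_{\mathbb B}$.

**Definition III.3.** A predicate is *stratified* if the binary symbols can be given positive integer levels that strictly decrease along every root-to-leaf path of every disjunct.

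This includes all predicates of height one, and all predicates in which each binary symbol occurs at only one depth.

**Theorem III.1.** *For every $\varphi\in\mathcal{FOET}$ of height $L\ge1$ and each $\mathbb F\in\{\mathbb B,\mathbb Q,\mathbb R\}$,*

$$r_{\mathbb F}(\varphi)\le h_{\mathbb F}(\varphi)\le L\,r_{\mathbb F}(\varphi).$$

1. *The upper bound is achieved by $L$ layers of $r_{\mathbb F}(\varphi)$ heads, with ReLU FFNs and values in $[0,1]$.*
2. *If $\varphi$ is stratified, then $h_{\mathbb F}(\varphi)=r_{\mathbb F}(\varphi)$.*
3. *For every $L$, some predicate of height $L$ has $r_{\mathbb Q}\le4$ but needs at least $L$ heads of any kind.*

For a single tree the answer can be read from the formula. Call each subformula $\Diamond_W\psi$ a *branch*. Identify two branches if they have the same symbol $W$ and equivalent predicates $\psi$. A tree predicate is *reduced* if no branch implies a sibling branch. Deleting redundant branches one at a time makes any tree predicate reduced.

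**Theorem III.2.** *If $\varphi$ is a reduced tree predicate with $N$ distinct branches, then*

$$h_{\mathbb B}(\varphi)=h_{\mathbb Q}(\varphi)=h_{\mathbb R}(\varphi)=N.$$

Thus neither sums, nor negation in the FFNs, nor extra layers save a head on a single tree. The saving in (1) comes from the disjunction.

## IV. Rethinking the Union Bound as a Polytope

Let $g$ be a nonconstant monotone Boolean function on subsets of $[n]$, and put

$$\varphi_g=g(\Diamond_WP_1,\dots,\Diamond_WP_n).$$

This is a predicate of height one in $\mathcal{FOET}$. Let $A_g$ have a row for each maximal set $F$ with $g(F)=0$, and a column for each $i\in[n]$. Its entry is $1$ exactly when $i\notin F$.

**Theorem IV.1.** *For each $\mathbb F$, we have $h_{\mathbb F}(\varphi_g)=r_{\mathbb F}(A_g)$. In particular:*

1. *If $g$ accepts the sets with more than $k$ elements, where $1\le k<n$, then*
$$h_{\mathbb R}=h_{\mathbb Q}=\min(n,2k+1),\qquad h_{\mathbb B}\ge\log_2\binom nk.$$
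2. *For $n=2^m$ with $m\ge1$, there is a function $g$ for which*
$$h_{\mathbb R}\le h_{\mathbb Q}\le1+\frac{m(m+1)}2,\qquad h_{\mathbb B}\ge(3/2)^m-1.$$

For $n\ge3$, example (1) therefore needs exactly three union bounds, but at least $\log_2n$ joins. In the second family, $O(\log^2n)$ union bounds do the work of $\Omega(n^{0.58})$ joins.

There is a geometric description. Label the vertices of a polytope by $P_1,\dots,P_n$. Its *polytope predicate* says that the labels on the successors of $x$ do not all lie on one facet. Union-bound heads can add the homogeneous coordinates of these vertices, after which the FFN tests every facet.

**Theorem IV.2.**

1. *The predicate of a $d$-dimensional polytope, $d\ge1$, has $h_{\mathbb R}=d+1$.*
2. *Deciding whether $h_{\mathbb R}(\varphi)\le5$ is hard for the existential theory of the reals, and hence NP-hard. This holds for predicates of height one over one binary symbol, written explicitly as disjunctions of trees.*
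3. *Some such predicate has $h_{\mathbb R}=5$ and $h_{\mathbb Q}\ge6$.*

In contrast, whether five joins suffice can be decided in polynomial time from $A_g$. A matrix of Boolean rank at most five has at most 32 distinct rows and 32 distinct columns.

## V. Discussion

Our construction retains the logical interpretation of [1]. Each value function is positive exactly on a clause, so each head is a weighted union bound of a join. Whether its output is positive gives that join. The magnitudes of the outputs, taken together, give all the other joins that the predicate needs.

It was suggested in [1] that later layers could have fewer heads. The optimal networks constructed here need not have this shape. For $\bigwedge_{i\le n}\Diamond_{W_2}(P_i\wedge\Diamond_{W_1}P_0)$, they have one head in the first layer and $n$ in the second.

Normalization changes little. A head of the form $\sum_yW(x,y)w(y)v(y)\big/\sum_yW(x,y)w(y)$, with rational $v$ and rational $w>0$, is determined by two rational heads. Conversely, our construction works with averages if the FFN may test for zero and an empty average is zero. For stratified predicates, the least number of such heads therefore lies between $r_{\mathbb Q}/2$ and $r_{\mathbb Q}$.

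The results have three limits. First, they concern networks correct at every input length. At bounded length, several counts can be packed into the digits of one number. Second, the attention patterns are the given binary predicates, so scores depending on computed features of the querying token are not covered. Third, for general disjunctions we determine the count only within the factor $L$.

## VI. Conclusion

The number of heads needed for a tree-structured predicate is governed by its clause matrices. Joins cover these matrices by rectangles, while union bounds realize their zeros on the faces of a cone. The two costs agree for a single tree and can differ exponentially for a disjunction.

## Appendix

Fix one representative tree for each type, and identify multisets of types with multisets of representatives. In a tree, the features of a node depend only on the subtree below it.

### A. Proof of Theorem III.1

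**The lower bound.** Fix a network expressing $\varphi$ and a symbol $W$. Suppose that $h$ heads, over all layers, use $W$. For $u\in\mathcal U$, let $v(u)\in\mathbb R^h$ list the values that the root of its representative supplies to these heads. We prove $r_{\mathbb F}(M_W)\le h$. Summing over $W$ then gives the bound.

Let $C$ be a $W$-clause with context $K$ as in (3). Put $D=\mathcal U\setminus C$, and take $u\in C$.

*Joins.* The tree $K[D]$ is rejected and $K[D\cup\{u\}]$ is accepted. Some coordinate of $v$ must be $1$ at $u$ and $0$ throughout $D$. Otherwise, by induction on layers, attaching $u$ would change no feature of any node of $K$. Hence $C$ is a union of some of the $h$ sets $\{w:v_i(w)=1\}$. This holds for every clause, so $r_{\mathbb B}(M_W)\le h$.

*Union bounds.* We claim that some $f\in\mathbb F^h$ satisfies

$$f\cdot v(w)\ge0\quad(w\in C),\qquad f\cdot v(w)=0\quad(w\in D),\qquad f\cdot v(u)>0. \tag{4}$$

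If not, Farkas' lemma over $\mathbb F$ gives coefficients $a_w\in\mathbb F$ such that

$$\sum_wa_wv(w)=0,\qquad a_w\ge0\quad(w\in C),\qquad a_u\ge1.$$

Let $0<\varepsilon<1/2$. By Dirichlet's simultaneous approximation theorem, there are integers $k\ge1$ and $b_w$ with $|ka_w-b_w|<\varepsilon$ for all $w$. Then $b_w\ge0$ on $C$, $b_u\ge1$, and

$$\Big\|\sum_wb_wv(w)\Big\|\le\varepsilon\sum_w\|v(w)\|. \tag{5}$$

When $\mathbb F=\mathbb Q$, choose $k$ to clear denominators, so that the left side is zero.

Let $X^+$ contain $\max(b_w,0)$ copies of each $w$, and let $X^-$ contain $\max(-b_w,0)$ copies. Then $X^+$ hits $C$ and $X^-$ does not. The outputs on $K[X^+]$ and $K[X^-]$ must therefore differ by at least $1/3$.

Compare the features of the nodes of $K$ in these two trees. The attached trees contribute only to the $W$-heads of the marked node, and their contributions differ by the vector in (5). In the rational case, all features of nodes of $K$ are thus equal. In the real case, the differences tend to zero with $\varepsilon$. This follows by induction on layers, since $K$ is fixed and all the functions are uniformly continuous. Either way we have a contradiction, which proves (4).

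Add the solutions of (4) over $u\in C$ to obtain $f_C$, taking $f_\emptyset=0$. The matrix $(f_C\cdot v(w))_{C,w}$ is nonnegative, has the same zeros as $M_W$, and has rank at most $h$.

**Signatures.** The *signature* of a tree records its root labels and, for each $W$, the $W$-clauses hit by the subtrees at the $W$-children of the root. There are finitely many signatures.

**Lemma A.1.** *The signature of a tree determines whether it satisfies $\varphi$, and which clauses contain its type.*

*Proof.* Suppose that $X$ and $X'$ hit the same $W$-clauses, and that $K[X]\not\models\varphi$ for some $W$-context $K$. Extend the set of types in $X$ to a maximal $D\subseteq\mathcal U$ with $K[D]\not\models\varphi$. The context $K[D]$ shows that $\mathcal U\setminus D$ is a clause. Since $X$ misses it, so does $X'$. By monotonicity, $K[X']\not\models\varphi$.

So $X$ and $X'$ are interchangeable in every $W$-context. Replacing the children of a node one symbol at a time shows that trees with equal signatures are interchangeable, both as whole trees and as subtrees. The first assertion follows at once. The second follows by applying (3) to singletons. ∎

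**One block of heads.** Suppose that each token $y$ holds the signature of some tree $\tau(y)$. We show that $r=r_{\mathbb F}(M_W)$ heads let each token $x$ find the $W$-clauses hit by $\{\tau(y):W(x,y)\}$.

For each signature fix a tree having it, and let $u(y)$ be the type of the tree fixed for the signature held by $y$. By Lemma A.1, $u(y)$ and the type of $\tau(y)$ lie in the same clauses.

For joins, take a cover of $M_W$ by $r$ all-one submatrices. Use one head for each submatrix, testing whether some successor has $u(y)$ in its column set. Each clause is a union of such column sets.

For union bounds, take a nonnegative matrix $B$ of rank $r$ with the zeros of $M_W$, scaled to have entries in $[0,1]$. Choose $r$ rows forming a basis of its row space, and use their entries in column $u(y)$ as values. Linear combinations of the head outputs give, for every clause $C$,

$$\sum_yW(x,y)\,B(C,u(y)).$$

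This number is zero if $C$ is missed. Otherwise it is at least the smallest positive entry $\delta$ of $B$. Dividing by $\delta$ and clipping at $1$ gives the required bit. If $r=0$, all clauses are empty and no head is needed.

Clipping, and all functions of finitely many bits, can be implemented exactly by ReLU networks.

**The layers.** Choose sets $S_1,\dots,S_T\subseteq\mathcal I_2$, and put a block for each $W\in S_\ell$ in layer $\ell$. Given an input, define trees $\tau_\ell(x)$ as follows. The tree $\tau_0(x)$ is one node with the labels of $x$. To obtain $\tau_\ell(x)$ from $\tau_{\ell-1}(x)$, replace the subtrees at its $W$-children, for each $W\in S_\ell$, by the trees $\tau_{\ell-1}(y)$ with $W(x,y)$.

Using the blocks and the skip connection, token $x$ holds the signature of $\tau_\ell(x)$ after layer $\ell$. By Lemma A.1, it can finally output whether $\tau_T(x)\models\varphi$.

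By induction, $\tau_{\ell-1}(x)$ embeds in $\tau_\ell(x)$ with the root preserved. Also, $\tau_\ell(x)$ maps homomorphically to the input, with its root going to $x$. So $\tau_T(x)\models\varphi$ implies $\varphi(x)$.

For the converse, suppose that the edges of each disjunct can be assigned layers that strictly decrease away from the root, with each $W$-edge assigned a layer $\ell$ for which $W\in S_\ell$. We claim that $\psi(x)$ implies $\tau_\ell(x)\models\psi$ for every subtree predicate $\psi$ whose edges have layers at most $\ell$. Indeed, let a branch $\Diamond_W\psi'$ at its root have layer $j$ and witness $y$. By induction on height, $\tau_{j-1}(y)\models\psi'$. The branch thus holds in $\tau_j(x)$, and hence in $\tau_\ell(x)$. So the network expresses $\varphi$.

In general, take $T=L$ and $S_\ell=\mathcal I_2$, and assign layers by depth. This proves the upper bound and part 1. For stratified $\varphi$, let $S_\ell$ consist of the symbols of level $\ell$. Each block is then used once, which proves part 2.

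**The factor $L$.** Use labels $P_0,\dots,P_L$ and one symbol $W$. Let $\theta$ be (1) for these labels. Define

$$\psi_L=P_L,\qquad\psi_i=P_i\wedge(\theta\vee\Diamond_W\psi_{i+1})\quad(0\le i<L).$$

Distributing the disjunctions puts $\varphi=\psi_0$ in $\mathcal{FOET}$ with height $L$. A path labeled $P_0,\dots,P_L$ satisfies $\varphi$, and fails it if the last label is erased. Information must therefore travel across $L$ edges, so at least $L$ layers contain a head.

Consider a context marked at depth $i$. The ancestors of the marked node depend on the attached trees only through the truth of $\psi_i$ there, and not at all if $i\ge L$. So $\varphi$ is either constant, or equal to $\theta\vee\Diamond_W\psi_{i+1}$ at the marked node. The complement of a clause is a maximal rejected set. For a nonempty clause, it consequently has one of two forms:

- all types having no root label other than $P_j$;
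- all types having no root label other than $P_j$ and failing $\psi_j$, where $j=i+1$.

Put $q_j(u)=\sum_{l:P_l(u)}(l-j)^2$. Let $c(u)$ be $1$ if $u$ satisfies some $\psi_l$ with $l\ge1$, and $0$ otherwise. The two forms above are the zero sets of the nonnegative functions $q_j$ and $q_j+c$. The functions $q_j$ span a space of dimension at most three, so $r_{\mathbb Q}(\varphi)\le4$. ∎

### B. Proof of Theorem III.2

For the upper bound, give each distinct branch $\Diamond_W\psi$ one head, in layer $1+\operatorname{height}(\psi)$. Its value is the indicator of $\psi$. In a union-bound network, clip the sum at $1$.

For the lower bound, let $t_\psi$ be the predicate $\psi$ regarded as an input tree. By composition of homomorphisms, $t_\psi\models\psi'$ if and only if $\psi$ implies $\psi'$ [14].

Take an occurrence of a branch $\Diamond_W\psi$ at a node $a$ of $t_\varphi$. Delete the branch and mark $a$, obtaining a context $K$. If $X$ contains a tree satisfying $\psi$, then $K[X]\models\varphi$.

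Otherwise $a$ fails its own subtree predicate in $K[X]$, since by reducedness none of its remaining $W$-children satisfies $\psi$. The parent of $a$ then fails its subtree predicate too, because no sibling of $a$ can take its place. Continuing to the root gives $K[X]\not\models\varphi$.

Thus the types satisfying $\psi$ form a $W$-clause. Take these rows for all the distinct $W$-branches, together with the columns given by the types of the trees $t_\psi$. The resulting submatrix is the incidence matrix of the implication order. Ordered by a linear extension, it is triangular with ones on the diagonal. Every matrix with these zeros has full rank. Summing over $W$ gives $r_{\mathbb R}(\varphi)\ge N$, and Theorem III.1 finishes the proof. ∎

### C. Proof of Theorem IV.1

At height one, types are subsets of $[n]$. A nonempty clause $C$ must come from a context marked at its root. Let $F$ be the union of the labels on the existing $W$-children and of all types outside $C$. Then $g(F)=0$, and (3) gives $C=\{u:u\not\subseteq F\}$. Attaching singletons shows that $F$ is a maximal false set. Conversely, every maximal false set gives such a clause, using a root with one child labeled by that set.

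The singleton columns of these rows form $A_g$. Every other column is a Boolean sum of singleton columns. Such columns do not increase Boolean rank. They do not increase $r_{\mathbb Q}$ or $r_{\mathbb R}$ either, since we can use the corresponding ordinary sums. Theorem III.1(2) now gives $h_{\mathbb F}(\varphi_g)=r_{\mathbb F}(A_g)$.

**Part 1.** The rows are the $k$-element sets $F$. As in the usual construction of neighborly polytopes, the matrix with entries $\prod_{j\in F}(i-j)^2$ has the required zeros. Its rank is at most $\min(n,2k+1)$.

Suppose that a nonnegative matrix with these zeros has a nontrivial dependence involving at most $2k+1$ columns. After a change of sign, at most $k$ coefficients are negative and some coefficient, say that of column $i$, is positive. Choose a $k$-set $F$ containing all the negative positions and omitting $i$. In row $F$ the combination is strictly positive, a contradiction. So the rank is at least $\min(n,2k+1)$.

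Finally, a matrix of Boolean rank $h$ has at most $2^h$ distinct rows, whereas $A_g$ has $\binom nk$.

**Part 2.** We use the unique-disjointness matrix of de Wolf [15] and Fiorini et al. [16]. Index the labels by subsets $b\subseteq[m]$. For nonempty $a\subseteq[m]$, put

$$F_a=\{b:|a\cap b|=1\}.$$

These sets form an antichain. Indeed, $F_a\subseteq F_{a'}$ implies $a\subseteq a'$, by considering singletons. If $i\in a$ and $j\in a'\setminus a$, then $\{i,j\}\in F_a\setminus F_{a'}$. Let $g$ have the $F_a$ as its maximal false sets.

The matrix $(1-|a\cap b|)^2$ has the zeros of $A_g$. Each row is a multilinear polynomial of degree at most two in the indicator vector of $b$. Its rank is therefore at most $1+m+\binom m2$.

Kaibel and Weltge [17] prove the following. If rectangles $\mathcal A\times\mathcal B$ cover all disjoint pairs of subsets of $[m]$, and none contains a pair with $|a\cap b|=1$, then there are at least $(3/2)^m$ rectangles. A cover of $A_g$, with one more rectangle for $a=\emptyset$, is such a family. ∎

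### D. Proof of Theorem IV.2

Let $\mathcal L$ be a finite lattice that is atomic, coatomic and graded of length $d+1$. Assume that every interval of length two has exactly two middle elements. Face lattices of $d$-polytopes have these properties.

Identify each element with the set of atoms below it. Let $g$ have the coatoms as its maximal false sets. The next lemma is a form of the known relation between slack matrices and realizations [12]. We prove it because $\mathcal L$ is not assumed to come from a polytope.

**Lemma D.1.** *For $\mathbb F\in\{\mathbb Q,\mathbb R\}$, we have $r_{\mathbb F}(A_g)\ge d+1$. Equality holds if and only if $\mathcal L$ is the face lattice of a $d$-polytope with vertices over $\mathbb F$.*

*Proof.* Given such a polytope, the slacks of its vertices in its facet inequalities form a nonnegative matrix with the required zeros and rank at most $d+1$.

Conversely, let $B$ be a nonnegative matrix over $\mathbb F$ with the zeros of $A_g$. Its columns generate a pointed cone $\Gamma$ of dimension $\operatorname{rank}B$. For $S\in\mathcal L$, let $\Gamma_S$ be the face on which all coordinates indexed by coatoms containing $S$ vanish. Since $S$ is the intersection of those coatoms, column $i$ lies in $\Gamma_S$ exactly when $i\in S$. Hence $S\mapsto\Gamma_S$ is an order embedding, and $\dim\Gamma\ge d+1$.

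Suppose equality holds. Maximal chains of $\mathcal L$ then map to complete flags of faces. In both lattices, an interior element of a maximal chain can be replaced in exactly one way. So the set of image flags is closed under replacing one face. Any two flags of a polytope are connected by such replacements, and the same holds for a pointed polyhedral cone. The embedding is therefore onto.

The section of $\Gamma$ on which the coordinates sum to one is the required polytope. Its vertices are rescaled columns of $B$, so they are defined over $\mathbb F$. ∎

Part 1 follows from the lemma and Theorem IV.1.

For the other parts we use two results of Richter-Gebert [18]. Deciding whether a given finite lattice is the face lattice of a 4-polytope is polynomial-time equivalent to the existential theory of the reals. Moreover, some 4-polytope has no realization with rational vertices. The latter result and the lemma give part 3.

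For part 2, test in polynomial time whether the given lattice has the properties above with $d=4$. If it does not, output $\bigwedge_{i\le6}\Diamond_WP_i$, which needs six heads by Theorem III.2. Otherwise output $\varphi_g$.

A set of atoms is accepted by $g$ exactly when its least upper bound is the top element. Adding the members of a minimal accepted set one at a time strictly increases their least upper bound. Such a set thus has at most five members. With $n$ atoms, $\varphi_g$ is a disjunction of $O(n^5)$ trees with at most five leaves each, and can be written down in polynomial time. By Lemma D.1, five real heads suffice exactly when the lattice is that of a 4-polytope. ∎
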